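# A limit law for the success probability of multi-recombinative evolution strategies on the Rastrigin function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability $P_S$ that the $(\mu/\mu_I,\lambda)$-Evolution Strategy finds the global minimizer of the $N$-dimensional Rastrigin function is determined up to an error that vanishes as $N\to\infty$. Two step-size rules are covered: self-adaptation with fixed $N\tau^2\in(0,1)$, and scale-invariant mutations at a fixed fraction of their stagnation limit. The analysis assumes populations of order $\sqrt N\ln N$, a truncation ratio bounded away from 0 and 1, and polynomially many generations. The start must have a polynomially large mutation strength and no component that is large relative to it. Under these conditions $P_S=\exp(-Np)+o(1)$, where $p$ is the trapping probability of an explicit one-dimensional diffusion. As a function of $\mu$, the success probability follows a Gumbel curve whose width is of order $\sqrt N$. Within this transition, the number of trapped components is asymptotically Poisson distributed. The constant in the critical population size is given by a variational problem. For self-adaptation it is evaluated in closed form in the limits of large amplitude and of slow adaptation.

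**Keywords:** Evolution strategy; Success probability; Population sizing; Self-adaptation; Rastrigin function

## 1. Introduction

Evolution Strategies (ES) with large populations often locate the global minimizer of functions that defeat local descent [8]. The standard example is the Rastrigin function

$$f(\mathbf y)=\sum_{i=1}^N\left[y_i^2+A(1-\cos(\alpha y_i))\right].\tag{1}$$

In experiments, the probability $P_S$ of converging to the origin rises from zero to one as the population grows. Choosing a population size requires knowledge of this curve.

Omeradzic and Beyer [11] derived progress rates on (1) and used them to model the mean value dynamics. They end by asking whether $P_S$ can be calculated from the strategy and fitness parameters. In [10] they aggregated the dynamics by assuming normally distributed components, and identified a noise floor. Schönenberger and Beyer [12] proposed a model for $P_S$ in which independent normal components at the noise floor must fall into an attractor interval. The width of that interval is an input of the model, which predicts populations of order $\sqrt N\ln N$. These results are approximations checked by simulation.

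Rigorous convergence theorems are available for scaling-invariant functions [14], near local minima [6], and for schemes derived from consensus-based optimization [4]. They do not determine $P_S$. The difficulty is that one misplaced component spoils a run. Events of probability about $1/N$ must therefore be computed with vanishing relative error, while the ranking couples all components.

In this paper the question of [11] is answered for large $N$, for the two strategies in Algorithm 1. Rule SI is the scale-invariant rule of [11], with constant normalized mutation strength $\sigma^*$. Rule SA is standard log-normal self-adaptation [1], which uses only the fitness ranking. The usual choice $\tau=1/\sqrt{2N}$ is included. The index $m;\lambda$ denotes the $m$-th best offspring.

**Algorithm 1.** $(\mu/\mu_I,\lambda)$-ES. Under SI, $\tau=0$ and $\sigma^{(0)}=\sigma^*\|\mathbf y^{(0)}\|/N$. For $g=0,1,\dots$:

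1. For $l=1,\dots,\lambda$, draw independent $\zeta_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf 1)$.
2. Set $\tilde\sigma_l=\sigma^{(g)}e^{\tau\zeta_l}$ and $\tilde{\mathbf y}_l=\mathbf y^{(g)}+\tilde\sigma_l\mathbf z_l$. Rank the offspring by ascending $f$.
3. Set $\mathbf y^{(g+1)}=\frac1\mu\sum_{m=1}^\mu\tilde{\mathbf y}_{m;\lambda}$.
4. Set $\sigma^{(g+1)}=\frac1\mu\sum_{m=1}^\mu\tilde\sigma_{m;\lambda}$ under SA, or $\sigma^{(g+1)}=\sigma^*\|\mathbf y^{(g+1)}\|/N$ under SI.

For populations of order $\sqrt N\ln N$, a large initial mutation strength, and the parameter ranges (A1)–(A4) below, it will be shown that

$$P_S=\exp\left[-\exp\left(-c_\vartheta I\,\frac{\mu-\mu_N}{\sqrt N}\right)\right]+o(1),\qquad \mu_N\sim\frac{\sqrt N\ln N}{c_\vartheta I}.\tag{2}$$

Here $c_\vartheta$ is the asymptotic progress coefficient, and $I$ is the least action needed to trap one component.

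Section 2 defines the limit model and states the main theorem. Section 3 treats one generation, and Section 4 analyzes the limit model. Section 5 connects the two through evolution equations. The main theorem is proved in Section 6, and $I$ is evaluated in Section 7. Section 8 concludes.

## 2. Success measure and limit model

The ES is invariant under rescaling of search space and fitness. One may therefore take

$$f=\sum_iU(y_i),\qquad U(y)=\tfrac12y^2+a(1-\cos y),\qquad a=A\alpha^2/2.$$

Let $y_c=4.4934\ldots$ be the least positive root of $\tan y=y$, and let $a_c=(1+y_c^2)^{1/2}=4.6033\ldots$. The function $U$ is multimodal exactly when $a>a_c$. Its first positive critical point $y_*\in(\pi,y_c)$ is then a nondegenerate maximum.

A component is *trapped* if $|y_i|>y_*$, and $T^{(g)}$ counts the trapped components. For a run of $g_{\max}$ generations, define

$$P_S=\Pr\{\|\mathbf y^{(g_{\max})}\|\le1/N\}.$$

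Write $s=\sigma^2$. The smoothed derivative $\mathrm E[U'(y+\sigma z)]$ and its slope at the origin are

$$b(s,y)=y+ae^{-s/2}\sin y,\qquad k(s)=1+ae^{-s/2}.$$

The variance of $U(y+\sigma z)$ is [11, Eq. (31)]

$$V(s,y)=\tfrac12s^2+sy^2+\tfrac{a^2}2(1-e^{-s})(1-e^{-s}\cos2y)+ase^{-s/2}(s\cos y+2y\sin y).\tag{3}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The strategy parameters enter through

$$\vartheta=\frac\mu\lambda,\quad c_\vartheta=\frac{\phi(\Phi^{-1}(\vartheta))}\vartheta,\quad \beta=\varepsilon^{-2}=\frac{c_\vartheta\mu}{\sqrt N},\quad \omega=N\tau^2,\quad \kappa=\frac{\sigma^{*2}}{2c_\vartheta\mu\sqrt N}.$$

Averaging (3) over $y\sim\mathcal N(0,q)$, as in [10], and adding the effect of step-size mutations gives

$$d(s,q)^2=\tfrac12s^2+sq+\tfrac{a^2}2(1-e^{-s})(1-e^{-s-2q})+as(s+2q)e^{-(s+q)/2}+\omega s^2k(s+q)^2.$$

The speed $v$ of step-size reduction and the scaled component variance $m$ are defined by

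$$\begin{aligned}\text{SA:}\quad&v(s,q)=\omega k(s+q),&&m(s)=\int_s^\infty\Big(\frac sx\Big)^{1/\omega}\frac{d(x,0)}{2\omega xk(x)}\,\mathrm dx,\\ \text{SI:}\quad&v(s,q)=k(s+q)-\kappa\,d(s,q)/s,&&m(s)=s/(2\kappa).\end{aligned}$$

Put $d_\varepsilon(s)=d(s,\varepsilon^2m(s))$, $v_\varepsilon(s)=v(s,\varepsilon^2m(s))$, and $n_\varepsilon=\sqrt{d_\varepsilon/v_\varepsilon}$. The following assumptions are made, with an arbitrarily large constant $C_0$.

- **(A1)** $a>a_c$ is fixed.
- **(A2)** Under SA, $\omega\in(0,1)$ is fixed. Under SI, $\kappa\in(0,\kappa_c)$ is fixed, where $\kappa_c=\inf_{s>0}sk(s)/d_0(s)$.
- **(A3)** $\min(\vartheta,1-\vartheta)\ge1/C_0$, $\ C_0^{-1}\ln N\le\beta\le C_0\ln N$, and $N\le g_{\max}\le N^{C_0}$.
- **(A4)** $N^{1/C_0}\le\sigma^{(0)}\le N^{C_0}$ and $\frac1N\sum_i\exp\big(\sqrt\beta\,|y_i^{(0)}|/\sigma^{(0)}\big)\le C_0$.

For suitable $C_0$, the last condition holds under SA if all $|y_i^{(0)}|\le\sigma^{(0)}/\sqrt\beta$. Under SI it holds with probability $1-o(1)$ for a uniformly random initial direction.

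The limit model uses the time $t=-\ln\sigma$, so $s=e^{-2t}$. The following properties are read off from the definitions. For small $\varepsilon$, uniformly in $t$, one has $d_\varepsilon\asymp s$ and $v_\varepsilon\asymp1$, and their logarithms are Lipschitz in $t$ and in $\varepsilon^2$. The functions

$$\rho=k/v_0-1,\qquad\chi=d_0/(sv_0)$$

lie between positive constants. Under both rules, $M=m/s$ is the bounded solution of

$$\mathrm dM/\mathrm dt=-2\rho M+\chi.\tag{4}$$

A single component is modeled by the diffusion

$$\mathrm dY=-\frac{b(s,Y)}{v_\varepsilon}\,\mathrm dt+\varepsilon n_\varepsilon\,\mathrm dW,\qquad t\in\mathbb R,\tag{5}$$

started from 0 at $t=-\infty$. For $h\in L^2(\mathbb R)$, let $Y^h$ solve $\mathrm dY/\mathrm dt=-b/v_0+n_0h$ with the same start. Define

$$p(\beta)=\Pr\Big\{\liminf_{t\to\infty}|Y|>y_*\Big\},\qquad I=\inf\Big\{\tfrac12\|h\|_2^2:\ \liminf_{t\to\infty}Y^h>y_*\Big\}.\tag{6}$$

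Neither the function $p$ nor the number $I$ depends on $N$. Finally, let $\beta_N=\sup\{\beta:Np(\beta)\ge1\}$ and $\mu_N=\beta_N\sqrt N/c_\vartheta$.

**Theorem 1.** *Assume (A1)–(A4). Then $0<I<\infty$, and the following holds as $N\to\infty$.*

*(i) $P_S=\exp(-Np(\beta))+o(1)$.*

*(ii) The Gumbel law (2) holds.*

*(iii) If $Np(\beta)\to\theta<\infty$, then $T^{(g_{\max})}$ converges in distribution to a Poisson variable with mean $\theta$. If $Np(\beta)\to\infty$, then $T^{(g_{\max})}/(Np(\beta))\to1$ in probability.*

*(iv) There are constants $c,C>0$ such that, with probability $1-o(1)$, one of two alternatives holds throughout $C\sqrt N\ln N\le g\le g_{\max}$: either $\|\mathbf y^{(g)}\|\le e^{-cg/\sqrt N}$, or $T^{(g)}\ge1$.*

*If SI is run with fixed $\kappa>\kappa_c$ instead, then $P_S\to0$.*

Below, $c$ and $C$ are positive constants independent of $N$, and $\tilde O$ hides powers of $\ln N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-r\beta})$ for every $r$. By (A3), this is the same as $O(N^{-r})$ for every $r$.

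One-generation bounds that hold w.o.p. are used as sure bounds in martingale inequalities. Formally, the increment is set to zero on the exceptional event before expectations are taken. By Cauchy–Schwarz, this changes the mean increment of a component by $O(\sigma N^{-r})$.

## 3. One-generation progress

Fix a state $(\mathbf y,\sigma)$ and put $u=-\ln\sigma$. A bar denotes the average over components, and $\Delta$ the change in one generation. Let $b_i=b(s,y_i)$, $b_i'=\partial_yb(s,y_i)$, and

$$\hat d^{\,2}=\overline V+\omega s^2\big(\overline{b'}\big)^2,\qquad D=\sqrt N\hat d,\qquad\eta=\frac{c_\vartheta s}D,\qquad\ell_i=\sigma(|b_i|+\sigma).$$

Let $\hat v=\omega\overline{b'}$ under SA, and $\hat v=\overline{yb}/\overline{y^2}-\kappa\hat d/s$ under SI. Note that

$$s/\mu=\eta\varepsilon^2\hat d.\tag{7}$$

The state is *admissible* if $b_i'\ge1/2$ for at least half of the components. The Bessel and Poincaré inequalities give

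$$sb_i^2+\tfrac12s^2b_i'^2\le V(s,y_i)\le sb_i^2+Cs^2.$$

Hence $D^2\asymp\sum_i\ell_i^2\ge Ns^2$ in admissible states.

Part (a) of the next result is the first order progress rate of [11] with an error bound. Part (b) is a leave-out construction in the spirit of the cavity method [9].

**Proposition 1.** *Let the state be admissible and $L=\ln^4N$.*

*(a) $\mathrm E[\Delta y_i]=-\eta\big[b_i+O(N^{-1/5})(|b_i|+\sigma)\big]+O(\sigma N^{-2})$.*

*(b) For every set $S$ of bounded size there are independent standard normal variables $\xi_i$, $i\in S$, independent of the past, such that w.o.p.*

$$|\Delta y_i-\sigma\xi_i/\sqrt\mu|\le L\sigma\Big(N^{-1/2}+\max_{j\in S}\ell_j/D\Big).$$

*For a unit vector $\mathbf e$ determined by the past, $|\mathbf e^{\mathsf T}\Delta\mathbf y|\le L\sigma$ w.o.p.*

*(c) $|\Delta u|\le LN^{-1/2}$ w.o.p., and $\mathrm E[\Delta u]=\eta\hat v+O(N^{-2/3})$.*

**Proof.** Chatterjee's inequality [2, Theorem 2.2] is used. If $F$ is a $C^2$ function of a standard normal vector with finite fourth moment, its total variation distance from the normal law with equal mean and variance is at most

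$$2\sqrt5\,\big(\mathrm E\|\nabla F\|^4\big)^{1/4}\big(\mathrm E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}\big/\operatorname{Var}F.$$

*Fixed mutation strength.* Let $Q_j$ be $U(y_j+\sigma z_j)$ minus its mean. Put $F=\sum_jQ_j$, $D_0^2=\operatorname{Var}F$, and $D_{-i}^2=\operatorname{Var}(F-Q_i)$. Then $D_0\asymp D$, $|Q_j''|\le Cs$, and $|Q_j'-\sigma b_j|\le Cs(1+|z_j|)$.

Split $F-Q_i$ into two sums, each containing at least $N/5$ components with $b_j'\ge1/2$. Their standard deviations $D_1,D_2$ are at least $cs\sqrt N$. Their laws $P_1,P_2$ are within $Cs/D_1$ and $Cs/D_2$ of the matching normal laws $\Gamma_1,\Gamma_2$. Now

$$P_1*P_2-\Gamma_1*\Gamma_2=(P_1-\Gamma_1)*(P_2-\Gamma_2)+\Gamma_1*(P_2-\Gamma_2)+(P_1-\Gamma_1)*\Gamma_2.$$

On an interval of length $x$, this signed measure has absolute value at most

$$CN^{-1/2}\min\{1,(s+x)/D_{-i}\}.$$

Let $Z\sim\mathcal N(0,D_{-i}^2)$ be independent of $z_i$. Apply the bound between $x-Q_i$ and $x$, and use $\mathrm E z_i=0$. Uniformly in $x$,

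$$\mathrm E[z_i1_{F<x}]=\mathrm E[z_i1_{Z+Q_i<x}]+O(N^{-1/2}\ell_i/D).$$

Write $\phi_D$ for the $\mathcal N(0,D^2)$ density. If $\ell_i\le N^{-1/4}D$, integration by parts turns the right-hand expectation into

$$-\mathrm E[Q_i'\phi_{D_{-i}}(x-Q_i)]=-\sigma b_i\phi_{D_0}(x)+O(\ell_i^2/D^2).$$

Otherwise $s\le CN^{-1/4}\ell_i$. Then $Q_i=\sigma b_iz_i+\tilde O(s)$ w.o.p., and $Z+\sigma b_iz_i$ is normal with variance $D_0^2+O(s^2)$. The same main term results, with error $\tilde O(N^{-1/4})\ell_i/D$. In both cases

$$\mathrm E[z_i1_{F<x}]=-\sigma b_i\phi_{D_0}(x)+\tilde O(N^{-1/4})\,\ell_i/D.\tag{8}$$

*Mutated step size.* Keep the same centering of $F$ and condition on $\zeta$ with $|\zeta|\le\ln N$. The conditional mean is $\gamma\zeta+O(s\ln^2N)$, where $\gamma=\tau sN\overline{b'}$. The conditional variance is $D_0^2(1+O(N^{-1/2}\ln N))$, and $\sigma b_i$ changes by $\tilde O(N^{-1/2})\ell_i$.

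Since $D^2=D_0^2+\gamma^2$, integration over $\zeta$ has three consequences.

- The distribution function of $F$ is within $CN^{-1/2}\ln^2N$ of $\Phi(x/D)$.
- Eq. (8) holds for $e^{\tau\zeta}z_i$ with $\phi_D$ in place of $\phi_{D_0}$, up to $O(N^{-2})$.
- $\mathrm E[\zeta1_{F<x}]=-\gamma\phi_D(x)+\tilde O(N^{-1/2})$.

*Selection.* An offspring is selected if its value is below the $\mu$-th smallest value $x$ among the others. This threshold is independent of the offspring, and $\Phi(x/D)=\vartheta+\tilde O(N^{-1/4})$ w.o.p. Inserting it and multiplying by $\lambda/\mu$ proves (a). It also proves (c) under SA, because $\Delta u=-\frac\tau\mu\sum_m\zeta_{m;\lambda}+\tilde O(1/N)$ w.o.p.

For (b), rank the offspring again, omitting the fitness terms of $S$. Let $\xi_i$ be $\mu^{-1/2}$ times the sum of $z_{l,i}$ over the best $\mu$ in this second ranking. That ranking does not involve these variables, so the $\xi_i$ are exactly independent and standard normal.

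Up to a common constant, the omitted terms are w.o.p. at most $\delta=C\ln^2N\max_S\ell_j$. The two selections can differ only in offspring within $2\delta$ of the selection threshold. Every interval of length $4\delta$ has probability at most $\pi_0=C(\delta/D+N^{-1/2}\ln^2N)$. Chernoff's bound, applied to a partition into quantile cells, shows that w.o.p. every such interval contains at most $C\lambda\pi_0$ offspring. Each contributes at most $\sigma\ln N/\mu$ to the difference. Together with $e^{\tau\zeta_l}=1+O(N^{-1/2}\ln N)$, this gives the first claim. The second follows from $|\mathbf e^{\mathsf T}\mathbf z_l|\le\ln N$.

Under SI, $\|\mathbf y\|^2=N\varepsilon^2s/(2\kappa)$. Part (b) for singletons gives $\Delta\mathbf y=\sigma\boldsymbol\xi/\sqrt\mu$ up to a vector of norm $CL\sigma$. Thus $\mathrm E\|\Delta\mathbf y\|^2=(Ns/\mu)(1+\tilde O(N^{-1/4}))$. Expanding

$$\Delta u=-\tfrac12\ln\Big(1+\frac{2\mathbf y^{\mathsf T}\Delta\mathbf y+\|\Delta\mathbf y\|^2}{\|\mathbf y\|^2}\Big)$$

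and using (a), (b), and (7) proves (c). □

A standard drift argument [7] is also needed.

**Lemma 1.** *Let $X_g$ be adapted with increments of size at most $\delta/2$, and let $Z$ be an interval of length $\delta$. Suppose that $|\Delta X|\le J_g$ and $\mathrm E[\Delta X]\le-J_g^2\ln^2N/\delta$ whenever $X_g\in Z$, with $J_g$ determined by the past. Then w.o.p. $X$ does not cross $Z$ upward within polynomially many generations.*

**Proof.** By Hoeffding's lemma, $\exp(X\ln^2N/\delta)$ is a supermartingale during each stay in $Z$. A stay entered from below ends above $Z$ with probability at most $e^{-\ln^2N/2}$. Sum over the entry times. □

If the hypotheses hold only before a stopping time, the conclusion holds up to and including that time.

## 4. Trapping probability of a single component

Since $1/v_0(\infty)>1$, one can fix $\nu\in(1,1/v_0(\infty))$. Let $\mathcal E$ be the space of continuous paths $B$ with $B(0)=0$, a finite limit at $+\infty$, and $B(t)e^{\nu t}\to0$ at $-\infty$. It is a separable Banach space with norm

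$$\|B\|=\sup_t|B(t)|\min(1,e^{\nu t}).$$

Put $B_\varepsilon(t)=\int_0^tn_\varepsilon\,\mathrm dW$ and $B^h(t)=\int_0^tn_0h\,\mathrm dt$. For a predictable integrand $e$, the exponential martingale inequality gives

$$|e(t)|\le\delta e^{-t}\quad\Longrightarrow\quad\Big\|\varepsilon\int_0^\cdot e\,\mathrm dW\Big\|\le\delta\varepsilon^{-1/4}\ \text{ w.o.p.}\tag{9}$$

To see this, apply the inequality on $[0,\infty)$ and on each negative unit interval. The argument works for any weight exponent larger than 1.

For $B\in\mathcal E$, consider the pathwise equation

$$\mathrm dY=-b(s,Y)v_\varepsilon^{-1}\,\mathrm dt+\mathrm dB.\tag{10}$$

The difference of two solutions obeys a linear equation with bounded coefficient. For $t\le-C$, it contracts at a rate larger than $\nu$. Hence the solutions started from 0 at time $t_0$ converge as $t_0\to-\infty$, which defines the start in (5). Since $b=y+O(1)$, variation of constants yields

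$$|Y(t)|\le C(1+\|B\|)\max(1,e^{-\nu t}).\tag{11}$$

This bound also holds if $v_\varepsilon$ is replaced by any function within $O(\varepsilon)$ of it.

**Lemma 2.** *There are $\delta_0,\delta_1>0$ such that, for every sufficiently large $t_1$ and all small $\varepsilon\ge0$, there are functionals $G_\varepsilon:\mathcal E\to\mathbb R$ with the following properties.*

*(a) $G_0(0)<0$, and $|G_\varepsilon(B)-G_{\varepsilon'}(B')|\le C\|B-B'\|+C|\varepsilon^2-\varepsilon'^2|(1+\|B\|)$.*

*(b) Adding $\theta\int_0^tn_\varepsilon1_{[t_1-1,t_1]}$ to $B$, with $\theta>0$, raises $G_\varepsilon$ by at least $c\theta$.*

*(c) Let $B$ have oscillation at most $2\delta_1$ on $[t_1,\infty)$. Then $\liminf Y>y_*$ if and only if $G_\varepsilon(B)>0$. Moreover, for $0<\gamma<1/2$ and $t\ge t'\ge t_1+C\ln(1/\gamma)$,*

$$\begin{aligned}G_\varepsilon(B)\ge\gamma&\ \Longrightarrow\ Y(t)\ge y_*+\delta_0,\\ \max_\pm G_\varepsilon(\pm B)\le-\gamma&\ \Longrightarrow\ |Y(t)|\le Ce^{-c(t-t')}+C\operatorname{osc}_{[t',t]}B.\end{aligned}$$

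**Proof.** Choose $\delta_0$ so that, for small $s$,

- $\partial_yb\le-c$ on $[y_*-3\delta_0,y_*+3\delta_0]$,
- $b<0$ on $[y_*+\delta_0/2,y_*+3\delta_0]$,
- $b\ge cy$ on $[0,y_*-\delta_0]$.

Continue $b$ linearly outside the first interval. The modified equation (10) is uniformly expanding, so it has a unique bounded solution $Y^*$ on $[t_1,\infty)$. Backward variation of constants gives

$$|Y^*(t)-y_*|\le C\big(e^{-2t}+\operatorname{osc}_{[t,\infty)}B\big),$$

with $C$ independent of $t_1$. Set $G_\varepsilon(B)=Y(t_1)-Y^*(t_1)$.

Variation of constants, forward for $Y$ and backward for $Y^*$, gives (a). It also gives (b), since that perturbation leaves $Y^*$ unchanged.

For (c), take $\delta_1<\delta_0/2$ small and $t_1$ large, so that $|Y^*-y_*|\le\delta_0$. Then $Y^*$ solves the original equation and tends to $y_*$. A nonzero gap $Y-Y^*$ keeps its sign and grows exponentially until $|Y-y_*|\ge2\delta_0$. Afterwards $Y$ cannot come closer than $\delta_0$ to $y_*$, because the drift points away and the forcing oscillates by less than $\delta_0$. By symmetry, $-B$ describes the point $-y_*$. On $|Y|\le y_*-\delta_0$ one has $b/Y\ge c$, which gives the last bound. □

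**Theorem 2.** *Under (A1) and (A2), $0<I<\infty$. As $\beta\to\infty$,*

$$\ln p(\beta)=-I\beta+o(\beta),\qquad\frac{p(\beta+x)}{p(\beta)}\to e^{-Ix},\tag{12}$$

*the latter locally uniformly in $x$.*

The proof requires neither uniqueness nor nondegeneracy of the minimizers in (6).

**Proof.** A compactly supported control can push $Y^h$ beyond $y_*+2\delta_0$ at a late time, so $I<\infty$.

Call $B$ *calm* if its oscillation on $[t_1,\infty)$ is at most $\delta_1$. Since $n_\varepsilon\le Ce^{-t}$, one can fix $t_1$ so large that two conditions hold. First, $B^h$ is calm whenever $\frac12\|h\|_2^2\le I+1$. Second, $\varepsilon B_\varepsilon$ is calm except with probability $Ce^{-(I+1)\beta}$.

By Lemma 2(c), $I$ is the infimum of $\frac12\|h\|_2^2$ over $G_0(B^h)>0$. By Lemma 2(b), the infimum over $G_0(B^h)\ge0$ is the same. Lemma 2(a) gives $I>0$.

*Exponential rate.* Schilder's theorem for Gaussian measures [3, Section 3.4] states that $\varepsilon B_0$ satisfies the large deviation principle in $\mathcal E$ with speed $\beta$. The rate function is $\frac12\|h\|_2^2$ at $B^h$, is infinite elsewhere, and has compact level sets.

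Write $G=G_\varepsilon(\varepsilon B_\varepsilon)$. By (9), $G=G_0(\varepsilon B_0)+O(\varepsilon)$ w.o.p. Hence $\Pr\{G>\theta_\varepsilon\}=e^{-I\beta+o(\beta)}$ whenever $\theta_\varepsilon\to0$. Symmetry gives $p(\beta)\sim2\Pr\{G>0\}$, which proves the first claim.

Let $\mathcal M\subset\mathcal E$ be the compact set of rate minimizers on $\{G_0\ge0\}$. The same principle shows that, conditionally on $G>\theta_\varepsilon$, the path $\varepsilon B_0$ lies in any fixed neighborhood of $\mathcal M$ except with exponentially small probability.

*Insensitivity to the threshold.* Shift $W$ by $C\delta\varepsilon\int1_{[t_1-1,t_1]}$, where $0<\delta\le1$. By Lemma 2(b), this raises $G$ by at least $2\delta\varepsilon^2$. One has $|W(t_1)-W(t_1-1)|\le C/\varepsilon$ except with probability $e^{-(I+1)\beta}$. On that event the Cameron–Martin density is $e^{O(\delta)}$. Therefore

$$\Pr\{G>\pm\delta\varepsilon^2\}=e^{O(\delta)+o(1)}\Pr\{G>0\}.\tag{13}$$

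*Ratio limit.* Let $\varepsilon'^{-2}=\beta+x$. Then $\varepsilon'=(1-\theta)\varepsilon$ with $\theta=x\varepsilon^2/2+O(\varepsilon^4)$. By (9) and Lemma 2(a), w.o.p.

$$G':=G_{\varepsilon'}(\varepsilon'B_{\varepsilon'})=G_\varepsilon\big((1-\theta)\varepsilon B_\varepsilon\big)+O(\varepsilon^3).$$

Fix $\delta>0$. For $h\in C_c^\infty$, the functional $\Lambda_h(B)=\int(h/n_0)\,\mathrm dB$ is continuous on $\mathcal E$. Approximating minimizers by such controls, cover $\mathcal M$ by finitely many open sets

$$O_j=\{B:\ \|B-B^{h_j}\|<\delta,\ |\Lambda_{h_j}(B)-2I|<\delta\}.$$

Choose nonnegative Lipschitz functions $\psi_j$, supported in $O_j$, whose sum is at most 1 and equals 1 near $\mathcal M$. Then

$$\Pr\{G'>0\}=\sum_j\mathrm E[\psi_j(\varepsilon B_0)1_{G'>0}]+o(p(\beta)).$$

In the $j$-th term, $G'$ equals $G$ evaluated at $W-(\theta/\varepsilon)\int h_j$, up to $O(\delta\varepsilon^2)$. Removing this shift introduces the Cameron–Martin factor

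$$\exp\big(-\theta\beta\Lambda_{h_j}(\varepsilon B_0)-\tfrac12\theta^2\beta\|h_j\|_2^2\big).$$

On the support of the shifted $\psi_j$, this is $e^{-Ix+O(\delta)+o(1)}$. The shift changes each $\psi_j$ by $O(\varepsilon^2)$.

Summing over $j$ places $\Pr\{G'>0\}$ between two quantities of the form $e^{-Ix+O(\delta)+o(1)}\Pr\{G>\pm C\delta\varepsilon^2\}$. Apply (13), and let $\varepsilon\to0$ and then $\delta\to0$. □

## 5. Evolution equations

In view of (13), the ES has to be followed with accuracy $o(\varepsilon^2)$. This is why the coefficients of (5) retain their $\varepsilon^2$ corrections.

Let $K$ be a large constant, $R=\varepsilon^{-K}$, and $g_1$ the first generation with $\sigma\le\varepsilon^K$. Introduce normalized components, their moments, and a predictable clock:

$$w_i=\frac{y_i}{\varepsilon\sigma},\qquad M_j=\overline{w^{2j}},\qquad t^{(0)}=u^{(0)},\quad\Delta t=\eta\hat v.$$

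A state is *regular* if $\max_i|w_i|\le R^3$ and $M_3\le1/\varepsilon$. Its *core* consists of the components with $|w_i|\le\varepsilon^{-1/2}$.

**Proposition 2.** *W.o.p., $g_1=O(\sqrt N\ln N)$ and $\max_i|y_i^{(g_1)}|\le2R$, and the following holds for all $g\le g_1$.*

*(a) The state is regular, $M_1,M_2,M_3\le C$, and $|u-t|=\tilde O(N^{-1/6})$.*

*(b) At most $\varepsilon^{20K}N$ components lie outside the core.*

*(c) If $t\ge t^{(0)}/2$, then $\hat d=d_\varepsilon(s)(1+O(\varepsilon^3))$ and $\hat v=v_\varepsilon(s)+O(\varepsilon^3)$.*

**Proof.** By (A4), the initial state is regular, all its moments are bounded, and $\max_i|w_i|\le\ln(C_0N)$. Stop the process at $g_1$ or at the first irregular state.

Expansion of (3) gives, for all $s$ and $y$,

$$|V(s,y)-V(s,0)|\le Csy^2,\qquad V(s,y)=V(s,0)+V_2(s)y^2+O(y^4),\tag{14}$$

with $|V_2|\le Cs$. Also, $b_i/y_i$ and $b_i'$ differ from $k(s)$ by at most $C\min(e^{-s/2},\varepsilon^2w_i^2)$. A regular state is therefore admissible and satisfies

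$$\hat d=d_0(1+O(\varepsilon)),\qquad\hat v=v_0+O(\varepsilon),\qquad\Delta t\asymp N^{-1/2},\qquad\ell_i/D=\tilde O(N^{-1/2}).$$

Proposition 1(c) and Azuma's inequality give the bound on $u-t$. They also show that the process stops within $O(\sqrt N\ln N)$ generations.

Put $\rho_i=b_i/(y_i\hat v)-1$ and $\hat\chi=\hat d/(s\hat v)$. Proposition 1 and (7) yield

$$\mathrm E[\Delta w_i]=-\rho_iw_i\Delta t+\tilde O(N^{-2/3}),\qquad\Delta w_i=\sqrt{\hat\chi\Delta t}\,\xi_i+\tilde O(N^{-1/2}).\tag{15}$$

*Largest component.* While $s$ exceeds a suitable constant, all $\rho_i\ge c$. Lemma 1, applied to $\pm w_i$ on $[R,2R]$, keeps $|w_i|\le2R$. Afterwards $s$ stays bounded, and the lemma applied to $\pm y_i$ on $[R,2R]$ keeps $|y_i|\le2R$. In both cases the inward drift is at least $cR/\sqrt N$, and $J_g\le CN^{-1/4}\ln N$. Thus the first regularity condition does not fail.

*Empirical averages.* Let $\psi$ have three derivatives of size $\tilde O(1)$ on $|w|\le2R^3$. The increments of $\overline{\psi(w)}$ are $\tilde O(N^{-1/2})$. For the linear Taylor term this follows from the projection bound in Proposition 1(b), and for the others from (15). Azuma's inequality gives, over every range of generations,

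$$\sum\Delta\overline\psi=\sum\overline{\big(-\rho_iw_i\psi'(w_i)+\tfrac12\hat\chi\psi''(w_i)\big)}\,\Delta t+\tilde O(N^{-1/6}).\tag{16}$$

Take $\psi(w)=\Psi(\varepsilon^jw^{2j})$. Here $\Psi$ is smooth, concave, and nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Where $\Psi'\ne0$, one has $\rho_i=\rho+O(\varepsilon)\ge c$. The integrand in (16) is therefore at most

$$\Psi'\varepsilon^j(-c\,w^{2j}+C_jw^{2j-2})\le C_j'\varepsilon^j.$$

The total clock time is $O(\ln N)$, so the fraction outside the core is $O(\varepsilon^j\ln N)$. A large $j$ proves (b).

The components outside the core contribute at most $\varepsilon^{2K}$ to $M_1,M_2,M_3$. For $\psi=w^{2j}$ with $j\le3$, Eq. (16) is thus the integrated form of

$$\mathrm dM_j/\mathrm dt=-2j\rho M_j+j(2j-1)\chi M_{j-1}+O(\varepsilon(1+M_j)),$$

up to an additive error $\tilde O(N^{-1/6})$. Since $\rho\ge c$, the three moments remain bounded. The second regularity condition does not fail either, and (a) follows.

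By (4), $M_1-m/s$ relaxes at rate $2\rho$. The combination $M_2-3M_1^2$ relaxes at rate $4\rho$. Both are forced only by terms of size $O(\varepsilon)$. Since $t^{(0)}\le-c\ln N$, one obtains for $t\ge t^{(0)}/2$

$$M_1=m/s+O(\varepsilon),\qquad M_2=3M_1^2+O(\varepsilon).$$

With $q=\varepsilon^2m(s)$, Taylor expansion now shows that $\overline{b'}$ and $\overline{yb}/\overline{y^2}$ both equal $k(s+q)+O(\varepsilon^3)$. By (14), $\overline V$ equals the $\mathcal N(0,q)$ average of $V$ up to $O(\varepsilon^3s^2)$. This proves (c). □

Define the counts

$$T_-=\#\{i:|y_i^{(g_1)}|\ge y_*+\delta_0\},\qquad T_+=\#\{i:|y_i^{(g_1)}|>\varepsilon\}.$$

The next result is a propagation of chaos statement [13] that remains accurate on rare events.

**Proposition 3.** *Fix $r$. The probability that $r$ given distinct components are all counted by $T_-$ is $(1+o(1))p(\beta)^r$, uniformly in the choice of components. The same holds for $T_+$.*

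**Proof.** Apply Proposition 1(b) to the given set in each generation. Since $\Delta t$ is determined by the past, the variables $\sqrt{\Delta t}\,\xi_i$ can be realized as increments of $r$ independent Brownian motions $W_i$. Extend these to all of $\mathbb R$, and put $B_i=\varepsilon\int_0^\cdot n_\varepsilon\,\mathrm dW_i$. By (7),

$$\Delta y_i=-\frac{b_i}{\hat v}\Delta t+\varepsilon\sqrt{\hat d/\hat v}\,\Delta W_i+r_i.\tag{17}$$

The remainder $r_i$ has size $\sigma\tilde O(N^{-1/2})$ and conditional mean $\sigma\tilde O(N^{-2/3})$.

Interpolate $y_i$ linearly in clock time, from the first generation with $t\ge t^{(0)}/2$ until $g_1$. Extend the path backward by joining it to zero over one unit of time. It then solves (10) with a forcing $B_i+e_i$, where $e_i$ is held constant after $g_1$. W.o.p., the contributions to $\|e_i\|$ are bounded as follows.

- The backward extension contributes $O(N^{-c})$. Indeed, $y_i=\tilde O(e^{-t})$ there, and (9) applies with a weight exponent between 1 and $\nu$.
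- The remainders, the interpolation, and the difference $u-t$ contribute $\tilde O(N^{-1/6})$, by Azuma's inequality on unit time intervals.
- Replacing $\sqrt{\hat d/\hat v}$ by $n_\varepsilon$ contributes $O(\varepsilon^{11/4})$, by (9) and Proposition 2(c).
- The preceding bounds and (11) give $|y_i|\le C\varepsilon^{-1/4}\max(1,e^{-\nu t})$. Replacing $\hat v$ by $v_\varepsilon$ in the drift therefore contributes $O(\varepsilon^{11/4}\ln(1/\varepsilon))$.

Thus $\|e_i\|\le\varepsilon^{5/2}$ w.o.p.

Suppose $B_i$ is calm. Apply Lemma 2(c) to $B_i+e_i$ with $\gamma=\varepsilon^3$ and $t'=\frac K2\ln(1/\varepsilon)$, taking $K$ large. The oscillation after $t'$ is w.o.p. at most $\varepsilon^2$. If one of $G_\varepsilon(\pm B_i)$ exceeds $\varepsilon^{9/4}$, the component is counted by $T_-$. If both are below $-\varepsilon^{9/4}$, it is not counted by $T_+$.

W.o.p., the counting events are therefore enclosed between events that depend only on $W_i$. By (13), both enclosing events have probability $(1+o(1))p(\beta)$. They are independent for distinct $i$. Since $p(\beta)\ge N^{-C}$, the exceptional probability is $o(p(\beta)^r)$. □

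## 6. Success probability

It remains to show that the outcome is settled at generation $g_1$.

**Proposition 4.** *W.o.p., $T_-\le T^{(g)}\le T_+$ for all $g_1\le g\le g_{\max}$. If $T_+=0$, then in addition $\|\mathbf y^{(g)}\|\le C\sqrt Ne^{-c(g-g_1)/\sqrt N}$.*

**Proof.** Consider the run as long as three conditions hold: $\sigma\le e\,\varepsilon^K$, all $|y_i|\le3R$, and the components of the core at $g_1$ satisfy $|y_i|\le2\varepsilon$. By Proposition 2(b), such states are admissible and $D\le C\sigma\sqrt N$.

For $|y_i|$ in $[\varepsilon,2\varepsilon]$ or $[2R,3R]$, the drift points inward. For $|y_i|$ in $[y_*+\delta_0/2,y_*+\delta_0]$, it points outward. In each case $|b_i|\ge c\varepsilon$, and the drift has size at least $\eta|b_i|/2$. Proposition 1(b) bounds the increment by $J=CL\sigma(\mu^{-1/2}+\ell_i/D)$. Hence

$$\frac{J^2}{\eta|b_i|}\le CL^2\Big(\frac D{\mu|b_i|}+\frac{\ell_i^2}{D|b_i|}\Big)\le CL^2\frac\sigma\varepsilon.$$

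For large $K$, Lemma 1 excludes crossings of these intervals against the drift.

If $\sigma\in[\varepsilon^K,e\,\varepsilon^K]$, then $\hat v=v_0+o(1)$. Under SA this follows from $\overline{b'}=k+o(1)$. Under SI it follows from (14), because the components outside the core contribute only $O(\varepsilon^{18K})$ to $\overline{y^2}\asymp\varepsilon^{2K+2}$. Also $\eta\ge c\sigma/\sqrt N$. Proposition 1(c) and Lemma 1 therefore keep $\sigma\le e\,\varepsilon^K$. All three conditions persist, which proves the first claim.

If $T_+=0$, all components remain in $[-2\varepsilon,2\varepsilon]$. As long as $|w_i|\le2R^3$ and $M_1\le2/\varepsilon$, Eq. (15) still holds, with $\Delta t\asymp N^{-1/2}$ and all $\rho_i=\rho+O(\varepsilon)$. Lemma 1 preserves both bounds. It is applied to $\pm w_i$ on $[R^3,2R^3]$, and to $M_1$, whose increments are $\tilde O(N^{-1/2})$, on $[1/\varepsilon,2/\varepsilon]$.

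Thus $u$ has drift at least $c/\sqrt N$, and $\|\mathbf y\|\le\sqrt N\sigma$. Azuma's inequality completes the proof. □

**Proof of Theorem 1.** By Proposition 3, the $r$-th factorial moments of $T_-$ and $T_+$ are both $(1+o(1))(Np)^r$. It suffices to consider subsequences along which $Np\to\theta\in[0,\infty]$.

If $\theta<\infty$, both counts converge to the Poisson law with mean $\theta$. They coincide with probability $1-o(1)$, because $T_-\le T_+$ and $\mathrm E[T_+-T_-]\to0$. If $\theta=\infty$, the first two moments give $T_\pm/(Np)\to1$ in probability. In either case, Proposition 4 yields (i), (iii), and (iv).

Theorem 2 gives $\beta_N\sim\ln N/I$ and $Np(\beta_N)\to1$. For bounded $\beta-\beta_N$, it gives $Np(\beta)\sim e^{-I(\beta-\beta_N)}$. Iterating the ratio limit shows that $Np(\beta)$ tends to 0 if $\beta-\beta_N\to+\infty$, and to $\infty$ if $\beta-\beta_N\to-\infty$. Now (ii) follows from (i).

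Finally, let $\kappa>\kappa_c$ under SI. Every state has $M_1=1/(2\kappa)$ and is admissible. Since $b_i/y_i\le k(s)$, Eq. (14) gives $\hat v\le v_0+O(\varepsilon^2)$. There is a fixed interval of values of $u$ on which $v_0\le-c$. By Proposition 1(c) and Lemma 1, w.o.p. $u$ does not cross it. Hence $\|\mathbf y\|\ge c\sqrt{N/\ln N}$ throughout the run. □

## 7. Population sizing

By (2), a prescribed success probability $P\in(0,1)$ is attained at

$$\mu=\mu_N-\frac{\sqrt N}{c_\vartheta I}\ln\ln\frac1P+o(\sqrt N).$$

The constant $I$ thus fixes both the leading term of the population size and the width of the transition. For self-adaptation it can be evaluated in two limits. The second is a barrier formula of Freidlin–Wentzell type [5].

**Theorem 3.** *Consider rule SA.*

*(a) For fixed $\omega\in(0,1)$ and $a\to\infty$, one has $I\sim\sqrt2\pi^2/a$.*

*(b) For fixed $a>a_c$ and $\omega\to0$, one has $I\to(1+a_c)^2/\sqrt{V(s_c,0)}$, where $s_c=2\ln(a/a_c)$.*

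**Proof.** Use the time $r$ with $\mathrm dr=\mathrm dt/v_0$, and write $\tilde a=ae^{-s/2}$. Problem (6) becomes

$$\dot Y=-Y-\tilde a\sin Y+\sqrt{d_0}\,h,\qquad\dot s=-2\omega(1+\tilde a)s,$$

with action $\frac12\int h^2\,\mathrm dr$.

(a) Let $r=0$ be the time at which $\tilde a=\ln a$, so that $s(0)\sim2\ln a$. Then

$$\int_{-\infty}^0\tilde a\,\mathrm dr\le\frac{\ln(1+\ln a)}{\omega s(0)}\to0,\qquad Y(0)=\int_{-\infty}^0e^r\sqrt{d_0}\,h\,\mathrm dr+o(1).$$

For $r\le0$, one has $d_0=(1+o(1))a/\sqrt2+O(s\ln a)$ and $s\le Cs(0)e^{-2\omega r}$. Hence $\int_{-\infty}^0e^{2r}d_0\,\mathrm dr\sim a/(2\sqrt2)$.

For $r\ge0$, the bound $d_0\le a\min(1,s)+Csk$ gives

$$\int_0^\infty d_0\,\mathrm dr=\int_0^{s(0)}\frac{d_0}{2\omega sk}\,\mathrm ds=O(a/\ln a).$$

A control of action $O(1/a)$ therefore supplies only $o(1)$ displacement after time 0. Since $b\ge0$ on $[0,\pi]$, trapping requires $Y(0)\ge\pi-o(1)$. Conversely, for fixed small $\delta$ and large $a$, one has $b(s,\pi+\delta)<0$ for all $r\ge0$. Thus $Y(0)\ge\pi+\delta$ suffices. Cauchy–Schwarz and its equality case give $I\sim\sqrt2\pi^2/a$.

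(b) Put $U_s(y)=y^2/2+\tilde a(1-\cos y)$. For $s\le s_c$, let $y_s\in(\pi,y_c]$ be its first positive critical point, and let $H(s)=U_s(y_s)$. Then $2H(s_c)=(1+a_c)^2$.

From $H'=-\frac12\tilde a(1-\cos y_s)$ and $\tilde a(1-\cos y_s)\ge1+a_c$, one gets $H'/H<-1/6$. From $\partial_sV(s,0)\ge-\tilde as^2/2$ and $V(s,0)\ge\tilde a^2s^2/2$, one gets $\partial_s\ln\sqrt{V(s,0)}>-1/9$. Hence $2H/\sqrt{V(s,0)}$ is smallest at $s_c$. Note also that $d_0^2=V(s,0)(1+O(\omega))$.

For the upper bound, wait until $s=s_c-\delta$. Then follow the reversed gradient flow, with short connecting segments, from 0 to just beyond $y_s$. This takes a time independent of $\omega$ and costs at most $2H(s)/d_0+\delta+o(1)$. At the endpoint $b$ is negative, and it stays negative as $s$ decreases. The path is therefore trapped.

For the lower bound, take a trapped path of bounded action. By variation of constants, it is bounded while $s\le s_c+1$, uniformly for small $\omega$. In that range

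$$\tfrac{\mathrm d}{\mathrm dr}U_s(Y)\le-\tfrac12b^2+Ch^2+O(\omega).$$

For fixed $\delta$ and small $\omega$, every stay in $\{|b|\ge\delta/2\}$ thus has bounded duration. The range $s\in[s_c+\delta,s_c+2\delta]$ lasts a time of order $1/\omega$, and there $b$ vanishes only at 0. The same inequality forces a visit to $[-\delta,\delta]$ during this range.

Consider the segment from the last time with $Y=\delta$ to the next time with $b\le\delta/2$. It has bounded duration, so $s$ changes by a factor $1+O(\omega)$. Its endpoint has $Y>\pi$ and $s\le s_c+2\delta$. As $\omega\to0$ and then $\delta\to0$, every limit of these endpoints has $s\le s_c$ and $Y\ge y_s$. The inequality $(\dot Y+b)^2\ge4\max(b\dot Y,0)$ bounds the limiting action below by $\inf_{0<s\le s_c}2H(s)/\sqrt{V(s,0)}$. □

In the original parameters, part (a) reads

$$\lim_{N\to\infty}\frac{c_\vartheta\mu_N}{\sqrt N\ln N}\sim\frac{A\alpha^2}{2\sqrt2\,\pi^2}\qquad(A\alpha^2\to\infty).$$

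The same exponent results if a normal component at the noise floor is declared trapped outside $[-\pi/\alpha,\pi/\alpha]$. In this limit, the exponent given by the picture underlying [12] is therefore correct.

The two limits do not commute. Taking $\omega\to0$ first gives $I\sim\sqrt2(1+a_c)^2/a$. At large amplitude, sufficiently slow adaptation thus lowers the critical population size by a factor approaching $((1+a_c)/\pi)^2\approx3.18$.

## 8. Conclusion and outlook

Under (A1)–(A4), the success probability of the self-adaptive and of the scale-invariant $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function has been determined up to $o(1)$. Failure is caused by rare, asymptotically independent excursions of single components, which are caught as the shrinking mutation strength uncovers the local minima. This produces the Poisson and Gumbel laws. The normality assumption of [10] is justified along the way, for the moments and to the accuracy that these laws require.

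The results are asymptotic, and no error bound for a given $N$ is claimed. The center $\mu_N$ is defined through the one-dimensional diffusion, and the variational problem gives only its leading term. Starts with a moderate mutation strength, learning parameters with $N\tau^2\ge1$, and cumulative step-size adaptation are not covered. The last of these would require adding the evolution path to the moment equations of Section 5.
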